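# The Sample Complexity of Resilient Learning with Arbitrary Relaxation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning systems often face requirements, on many data sources, that cannot all be met. Resilient constrained learning settles the conflict by charging a user-defined cost for relaxing them. This paper determines how much data each choice of cost demands. To every Lipschitz cost, convex or not, we attach a number $\Gamma(\epsilon)$, defined by a linear program that separates achievable risks from risks that would be better by $\epsilon$. For classes of capacity $d$, the minimax number of adaptively collected samples is $d\,\Gamma(\epsilon)$, up to one logarithmic factor, a slack in $\epsilon$, and an additive term independent of $d$. One algorithm attains this bound for all costs and adapts to the problem at hand. For smooth convex costs, the Lagrange multipliers at the resilient equilibrium determine the local sample complexity. Non-convex costs behave differently once they are combined with a worst-case penalty. Every non-convex separable cost can be as expensive as learning each source alone. For a generic smooth cost, each direction of concavity multiplies the sample complexity by $\epsilon^{-1/2}$.

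## 1 Introduction

A model that serves many clients or populations is judged by many risks at once. Constrained learning minimizes one of them and bounds the others [2], [3]. Since good bounds are seldom known in advance, Hounie, Ribeiro, and Chamon [1] let training relax them at a user-defined convex cost. They call this *resilient constrained learning*, and it has since been extended to pointwise constraints [4]. Their analysis draws equally many samples for each of the $m$ requirements and bounds the error in the optimal value. It has no matching lower bound, and other costs are left to future work. A user who chooses a cost therefore cannot tell how much data it needs or where to collect it.

The answer is known for the largest of the risks. This is multi-distribution learning [5], [6], where $\tilde\Theta((d+m)/\epsilon^2)$ adaptively chosen samples are necessary and sufficient for classes of VC dimension $d$ [6]–[8]. Later work treats rounds of adaptivity [9] and bounded label noise [10]. There are also bounds for convex generalizations of the maximum under convex losses [11], and for realizable learning with adversarial sources [12]. None of these results applies to a general cost. The methods of [6]–[9], [11] solve a convex–concave game, which is unavailable when, for instance, the cost saturates so that hopeless requirements can be abandoned.

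This paper treats all Lipschitz costs. Its first contribution identifies the relevant quantity.

**(C1)** We define the *price* of a cost as the size of the smallest sample allocation that separates achievable risks from better ones in a weighted Euclidean distance (Section 3).

The price depends on neither the model class nor the losses. Nevertheless, it governs learning.

**(C2)** We prove that the sample complexity per unit of capacity equals the price, up to a factor logarithmic in $m$ and in the Lipschitz constant, with an additive term that does not grow with the capacity (Thm. 1).

Questions about sample complexity thus become questions in finite-dimensional geometry.

**(C3)** We compute the price for smooth convex costs (Prop. 3). In the presence of a worst-case penalty, we prove a dichotomy for separable costs (Thm. 2) and find the exact exponent of $\epsilon$ for generic smooth costs (Thm. 3).

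Several ingredients come from elsewhere. Allocation programs like ours govern pure exploration in bandits [13], [14], and are akin to moduli of continuity [15]. The closest is that of Chen et al. [14], which separates one vector of $n$ arm means from its alternatives. Their upper bound for the general problem has an overhead polynomial in $n$. Here the unknown is a whole set of risk vectors, and the overhead is logarithmic. Our multiplicative update comes from online set cover [16]. We reuse training data as in [7], and we reuse validation data by a coordinatewise version of the description-length argument of [17]. The lower bound uses the second moment method [18].

## 2 Learning with Relaxation Costs

Let $\mathcal D_0,\dots,\mathcal D_m$ be unknown distributions over pairs $(x,y)$, and put $M=m+1\ge2$. Given a class $\mathcal F$ and losses $\ell_0,\dots,\ell_m$, let $R(f)$ be the vector of risks
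$$R_i(f)=\mathbb E_{\mathcal D_i}[\ell_i(f(x),y)].$$
Losses take values in $[-1,2]$ and risk vectors lie in $Q=[0,1]^M$. Any bounded problem can be rescaled to this form. The wider range of the losses allows noise to persist at the boundary of $Q$. We assume measurability wherever it is needed.

Let $\Phi$ be the set of finite mixtures of elements of $\mathcal F$, and extend $R$ linearly to $\Phi$. The *achievable set* $\mathcal C$ is the closure of $\{R(\phi):\phi\in\Phi\}$. It is compact and convex, so the perturbation function
$$P(u)=\min\{c_0: c\in\mathcal C,\ c_i\le u_i\text{ for }i\ge1\}$$
is convex, as assumed in [1]. For a nondecreasing cost $h$, the resilient problem [1, Prop. 4] is
$$P^\star=\min_{u\in[0,1]^m}P(u)+h(u)=\min_{c\in\mathcal C}H(c),\qquad H(r)=r_0+h(r_1,\dots,r_m).\tag{P}$$
Nominal constraint levels $b$ are absorbed into the cost. For example, the quadratic cost of [1] becomes $h(u)=\alpha\|(u-b)_+\|_2^2$.

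We allow any function $H:Q\to\mathbb R$ that satisfies the first assumption below, and we write $P^\star=\min_{\mathcal C}H$. This includes requirements on differences between risks, for which $H$ is not monotone.

**Assumption 1.** There is $L\ge1$ such that $|H(r)-H(r')|\le L\|r-r'\|_\infty$ on $Q$.

**Assumption 2.** The class has *capacity* $d\ge1$. That is, for every finite sequence $(i_k,x_k,y_k)$ and all weights with $\sum_k\alpha_k^2=1$,
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_k\sigma_k\alpha_k\,\ell_{i_k}(f(x_k),y_k)\le\sqrt d,$$
where the $\sigma_k$ are independent uniform signs.

By Massart's lemma, a finite class satisfies Ass. 2 whenever $d\ge4.5\ln|\mathcal F|$. By chaining, a binary class under the zero–one loss satisfies it with $d$ proportional to the VC dimension [19].

A *learner* knows $\mathcal F$, the losses, and $H$. It repeatedly chooses an index $i$ and receives a fresh sample from $\mathcal D_i$. After a bounded number of draws it returns $\hat\phi\in\Phi$. It is *$\epsilon$-accurate* if, for all distributions as above,
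$$\mathbb P\big[H(R(\hat\phi))\le P^\star+\epsilon\big]\ge2/3.$$
Let $\mathcal N_H(d,\epsilon)$ be the least $N$ such that every choice of class and losses with capacity $d$ admits an $\epsilon$-accurate learner drawing at most $N$ samples in total.

If $\mathcal F$ and the losses are convex and $H$ is nondecreasing, a mixture can be replaced by its mean at no loss. Section 4 also covers learners that must return a single element of an arbitrary class.

## 3 The Price of a Relaxation Cost

### 3.1 Separating Allocations

Suppose we hold $dw_i$ samples from $\mathcal D_i$. Roughly speaking, overfitting can then displace a risk vector by any $\Delta$ with $\sum_iw_i\Delta_i^2\lesssim1$. This region is an ellipsoid because all requirements share the capacity of one class. An allocation is adequate when no such displacement makes a predictor look better than the optimum by $\epsilon$.

> **Definition 1 (Price).** For a nonempty compact $K\subseteq Q$, let
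> $$v(K)=\min_KH,\qquad A(K,\epsilon)=\{a\in Q:H(a)\le v(K)-\epsilon\},$$
> and
> $$\gamma(K,\epsilon)=\min\Big\{\|w\|_1:\ w\in\mathbb R_+^M,\ \ \sum_iw_i(c_i-a_i)^2\ge1\ \text{ for all }c\in K,\ a\in A(K,\epsilon)\Big\}.\tag{1}$$
> The *price* $\Gamma_H(\epsilon)$ is the supremum of $\gamma(K,\epsilon)$ over convex $K$. The *local price* $\Gamma_H(\mathcal C,\epsilon)$ is the supremum over convex $K\subseteq\mathcal C$ with $v(K)\le P^\star+2\epsilon$.

Every pair in (1) has $\|c-a\|_\infty\ge\epsilon/L$. Hence $w_i=L^2/\epsilon^2$ is feasible, and
$$\gamma(K,\epsilon)\le ML^2/\epsilon^2.\tag{2}$$
This allocation learns every source separately. In the other direction, objectives of the form (P) satisfy
$$\Gamma_H(\epsilon)\ge\epsilon^{-2}\qquad(\epsilon\le1),\tag{3}$$
as seen by taking $K=\{\mathbf 1\}$ and $a=\mathbf 1-\epsilon e_0$.

### 3.2 Duality and Convex Costs

The dual of (1) describes the hardest instances. All results of this subsection are proved in Appendix B.

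**Proposition 1.** *If $A(K,\epsilon)$ is nonempty, then*
$$\frac1{\gamma(K,\epsilon)}=\min\ \max_i\sum_{j=1}^{M+1}\pi_j(c^j_i-a^j_i)^2,$$
*where the minimum is over probability vectors $\pi$ and points $c^j\in K$, $a^j\in A(K,\epsilon)$.*

A cost is thus expensive when it offers many possible improvements that are visible on different sources. Convexity rules this out, because one hyperplane then separates $K$ from all improvements.

**Proposition 2.** *Let $K$ be convex and $\epsilon'>0$. If $A(K,\epsilon)$ is covered by $J$ compact convex subsets of $A(K,\epsilon')$, then $\gamma(K,\epsilon)\le JL^2/\epsilon'^2$. In particular, $\Gamma_H(\epsilon)\le L^2/\epsilon^2$ whenever $H$ is quasiconvex.*

For differentiable convex costs, the local price has an exact limit.

**Proposition 3.** *Let $H$ be convex and continuously differentiable on an open convex neighborhood of $Q$. Suppose a minimizer $c^\star$ of $H$ on $\mathcal C$ lies in the interior of $Q$. Then*
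$$\lim_{\epsilon\to0}\epsilon^2\,\Gamma_H(\mathcal C,\epsilon)=\|\nabla H(c^\star)\|_1^2 .$$

In (P), the limit is $(1+\|\lambda^\star\|_1)^2$, where $\lambda^\star=\nabla h(u^\star)$ is the multiplier at the resilient equilibrium $u^\star$ of [1]. The allocations in the proof become proportional to $(1,\lambda^\star)$ as $\epsilon\to0$. So the multipliers that measure the difficulty of the constraints also measure the data they need.

### 3.3 Relation to Classical Learning Tasks

**Penalty methods.** For $H(r)=r_0+\sum_{i\ge1}\lambda_ir_i$, Props. 2 and 3 give a price of order $(1+\|\lambda\|_1)^2/\epsilon^2$. This corresponds to agnostic learning of one weighted loss.

**Multi-distribution learning.** For $H(r)=\max_ir_i$, Prop. 2 gives $\Gamma_H(\epsilon)\le\epsilon^{-2}$. Thm. 1 below then recovers the bound $\tilde O((d+m)/\epsilon^2)$ of [7].

**Resilient learning.** The statistical term in [1, Thm. 1] is $(1+\Delta)\xi$, where $\Delta$ bounds the $\ell_1$ norm of the multipliers and $\xi$ is the uniform convergence rate on each source. With the usual square-root rate, making it smaller than $\epsilon$ takes order $Md(1+\Delta)^2/\epsilon^2$ samples. For small $\epsilon$ and large $d$, Prop. 3 and Thm. 1 replace the factor $M$ by $\log(ML)$. They also give a guarantee for the returned predictor and a lower bound.

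## 4 A Nearly Sample-Optimal Algorithm

A learner cannot solve (1), since it does not know $\mathcal C$. Alg. 1 discovers the constraints of (1) one at a time. In each round it finds a predictor with the best plausible risk vector $a^t$, and then validates that predictor. If no mixture of the predictors found so far is good enough, the discrepancies yield constraints of (1). The algorithm therefore samples more where the discrepancies are large.

Write $|z|_\eta=(|z|-\eta)_+$. Given $0<\rho<\epsilon\le1$ and $\delta\in(0,1)$, set
$$\eta=\frac{\rho}{7L},\qquad G=\lceil4\log_2(3ML)\rceil,\qquad T=\lfloor GML^2/\epsilon^2\rfloor+1,\qquad w^\circ=\frac1{M\epsilon^2},$$
$$\beta=32d+36\ln(6/\delta),\qquad n_0=\big\lceil36\eta^{-2}\ln(4MT^{G+1}/\delta)\big\rceil .$$

**Algorithm 1.** Draw a validation set $\mathcal V_i$ of $n_0$ samples from each $\mathcal D_i$, and set $w^1_i=w^\circ$. For $t=1,\dots,T$:

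1. **Sample.** Let $j_i=\lceil\log_2(w_i^t/w^\circ)\rceil$ be the *level* of source $i$. Abort if a level exceeds $G$. Extend the training set of source $i$ to $N_i=n_0+\lceil\beta w^\circ2^{j_i}\rceil$ samples, and let $\hat R_i$ be its empirical risk.

2. **Train.** By a fixed deterministic rule, choose a feasible pair $(\phi^t,a^t)$ whose value is within $L\eta$ of
$$\inf_{\phi\in\Phi,\ a\in Q}H(a)\quad\text{subject to}\quad\sum_iN_i\,|\hat R_i(\phi)-a_i|_\eta^2\le\beta.\tag{4}$$
Abort if (4) is infeasible.

3. **Validate.** Let $\tilde c^t_i$ be the average loss of $\phi^t$ on $\mathcal V_i$, clipped to $[0,1]$.

4. **Test.** Return $\sum_{s\le t}\pi_s\phi^s$ if some probability vector $\pi$ satisfies
$$H\Big(\sum_{s\le t}\pi_s\tilde c^s\Big)\le\max_{s\le t}H(a^s)+\epsilon+5L\eta .$$

5. **Update.** Set $w_i^{t+1}=w_i^t(1+g_i^t)$, where $g_i^t=|\tilde c_i^t-a_i^t|_{3\eta}^2$.

Our main result is proved in Appendix A. The constants in $O(\cdot)$ are universal.

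> **Theorem 1.** *Let Ass. 1 hold, and let $0<\rho<\epsilon\le1$.*
>
> *(i) Under Ass. 2, with probability at least $1-\delta$, Alg. 1 returns $\hat\phi$ with $H(R(\hat\phi))\le P^\star+\epsilon+\rho$ after drawing*
> $$O\Big(\big(d+\log\tfrac1\delta\big)\big(\Gamma_H(\mathcal C,\epsilon)\log(ML)+\epsilon^{-2}\big)+\frac{ML^2}{\rho^2}\big(\log^2\tfrac{ML}\epsilon+\log\tfrac1\delta\big)\Big)$$
> *samples.*
>
> *(ii) Let $d\ge45\ln(4ML/\rho)$. For every nonempty compact convex $K\subseteq Q$, there are a finite class and losses of capacity $d$, and distributions with $\mathcal C\subseteq K$ and $P^\star=v(K)$, on which every $(\epsilon-\rho)$-accurate learner draws at least $d\,\gamma(K,\epsilon)/10$ samples in expectation.*
>
> *Consequently, for such $d$,*
> $$\mathcal N_H(d,\epsilon-\rho)\ge\tfrac1{10}\,d\,\Gamma_H(\epsilon),\tag{5}$$
> $$\mathcal N_H(d,\epsilon+\rho)=O\Big(d\,\Gamma_H(\epsilon)\log(ML)+\frac d{\epsilon^2}+\frac{ML^2}{\rho^2}\log^2\frac{ML}\epsilon\Big).\tag{6}$$

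For the resilient problem (P), the term $d/\epsilon^2$ is absorbed by (3). The last term of (6) is, up to logarithms, the cost of evaluating one predictor on every source. With $\rho=\epsilon/2$, it too is absorbed once $d\ge ML^2\log^2(ML/\epsilon)$.

The two parts also match locally. Alg. 1 pays the local price without knowing $\mathcal C$, and part (ii) applies to every set $K$ in the definition of that price. In the instances of part (ii), every randomized predictor is a mixture, so leaving the class does not help.

The same argument covers learners that cannot mix.

**Proposition 4.** *Suppose learners must return an element of $\mathcal F$ and are compared with $\inf_{f\in\mathcal F}H(R(f))$. Then (5) and (6) hold with $\Gamma_H(\epsilon)$ replaced by the supremum of $\gamma(K,\epsilon)$ over all nonempty compact $K\subseteq Q$.*

## 5 Non-Convex Relaxation Costs

In [1], the cost is taken to be convex so that the equilibrium is well posed. We now show that convexity also matters statistically. Split the requirements into groups of sizes $p,q\ge1$, with $m=p+q$, and let
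$$H(r_0,u,z)=r_0+\Psi(u)+\max_{j\le q}z_j,\qquad u\in[0,1]^p,\ z\in[0,1]^q.\tag{7}$$
The first group carries the cost $\Psi$ under study. The second carries a worst-case penalty, such as the risk of the worst client. Both theorems below are proved in Appendix B.

### 5.1 Separable Costs

**Theorem 2.** *Let $\Psi(u)=\frac1p\sum_i\psi(u_i)$, where $\psi:[0,1]\to[0,1]$ is nondecreasing and Lipschitz. Put $L=2+\operatorname{Lip}(\psi)$.*

*(i) If $\psi$ is convex, then $1\le\epsilon^2\Gamma_H(\epsilon)\le L^2$ for all $p,q$ and all $\epsilon\le1$.*

*(ii) Otherwise, there is $\epsilon_0>0$, depending only on $\psi$, such that for all $p,q$ and all $\epsilon\le\epsilon_0$,*
$$\epsilon^2\Gamma_H(\epsilon)\ge\tfrac14\min\{q,\ e^{p/8}\}.$$

Take $p=q$, and let $d$ be at least logarithmic, as in Thm. 1. A convex $\psi$ needs $\tilde O((d+m)/\epsilon^2)$ samples. Every other $\psi$ needs $\tilde\Theta(dm/\epsilon^2)$ samples for small $\epsilon$, which is the cost of learning each source alone. There is no intermediate case. Saturating costs such as $\min\{u^2,1/4\}$ are on the expensive side.

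### 5.2 Smooth Costs

Now fix $p$, and let $\Psi$ be twice continuously differentiable near $[0,1]^p$. Let $s_-$ be the largest number of negative eigenvalues of $\nabla^2\Psi(u)$ over the cube. Let $s_+$ be the largest number of nonpositive eigenvalues.

**Theorem 3.** *There are $c,C>0$, depending only on $\Psi$, such that for all $q\ge1$ and $\epsilon\le1/2$,*
$$c\min\{q,\ \epsilon^{-s_-/2}\}\ \le\ \epsilon^2\,\Gamma_H(\epsilon)\ \le\ C\min\{q,\ \epsilon^{-s_+/2}\}.$$
*Moreover, $\sup_q\Gamma_H(\epsilon)=O(\epsilon^{-2})$ as $\epsilon\to0$ if and only if $\Psi$ is convex on the cube.*

The two indices differ only if one of the ordered eigenvalues has minimum exactly zero over the cube. Hence they agree for $\Psi(u)+t\|u\|_2^2$ for all but at most $p$ values of $t$.

When both equal $s$ and $q=\lceil\epsilon^{-s/2}\rceil$, Thm. 1 gives
$$\mathcal N_H(d,\epsilon)=\tilde\Theta\big(d\,\epsilon^{-2-s/2}\big)$$
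for all $d$ above a constant multiple of $\log(1/\epsilon)$. This corresponds to an error of $(d/N)^{2/(4+s)}$ with $N$ samples, up to logarithms. The exponent is that of estimating a twice differentiable function of $s$ variables, although the class has finite capacity and the cost is known.

## 6 Conclusion

The data needed for resilient learning is governed by a separation program that depends only on the relaxation cost. For convex costs, the program is controlled by the equilibrium multipliers. Non-convex costs can remove the benefit of sharing a model across sources and can change the rate.

Three questions remain. The bounds differ by a factor $\log(ML)$. The additive term need not be tight when the capacity is small compared with the number of requirements. Finally, the results concern samples and worst-case classes, and we make no claim about the running time of steps 2 and 4.

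## Appendix A. Proof of Thm. 1

We first control the training and validation errors. We then bound the number of rounds, which proves (i), and construct the instances of (ii). Inequality (5) follows from (ii) by taking the supremum over $K$. Inequality (6) follows from (i) with $\delta=1/3$, by halting the algorithm if it exceeds its sample budget.

### A.1 Bounding the training error

View each training set as an initial segment of an infinite i.i.d. stream. The functions $\hat R_i$ are then defined for every vector of levels.

**Lemma 1.** *With probability at least $1-\delta/2$, for all levels in $\{0,\dots,G\}^M$ and all $\phi\in\Phi$,*
$$\sum_iN_i\,|\hat R_i(\phi)-R_i(\phi)|_\eta^2\le\beta.\tag{8}$$

*Proof.* The left side is convex in $\phi$, so it suffices to treat $f\in\mathcal F$. Put $Z_i(f)=\sqrt{N_i}\,(\hat R_i(f)-R_i(f))$.

Fix a nonempty set $S$ of sources, their levels, and a unit vector $\xi\in\mathbb R^S$. Then $\langle\xi,Z_S(f)\rangle$ is a weighted sum of independent centered losses. A sample from source $i$ has weight $\xi_i/\sqrt{N_i}$, so the squared weights sum to one. Symmetrization and Ass. 2 give $\mathbb E\sup_f\langle\xi,Z_S(f)\rangle\le2\sqrt d$. Since the losses lie in an interval of length 3, McDiarmid's inequality gives
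$$\mathbb P\Big[\sup_f\langle\xi,Z_S(f)\rangle>2\sqrt d+s\Big]\le e^{-2s^2/9}.$$

Choose $s^2=4.5\big(|S|\ln(5(G+1)M)+\ln(6/\delta)\big)$. Take a union bound over a $1/2$-net of the sphere, of size at most $5^{|S|}$, over the $(G+1)^{|S|}$ choices of levels, and over $S$. The total failure probability is at most
$$\frac\delta6\sum_SM^{-|S|}\le\frac\delta6\Big(1+\frac1M\Big)^M\le\frac\delta2 .$$
Outside this event, for all $S$, all levels, and all $f$,
$$\|Z_S(f)\|_2^2\le4(2\sqrt d+s)^2\le\beta+36|S|\ln(5(G+1)M)\le\beta+|S|\,n_0\eta^2 .$$

Apply this with $S=\{i:|\hat R_i(f)-R_i(f)|>\eta\}$. Terms of (8) outside $S$ vanish. For $i\in S$, the inequality $(x-\eta)^2\le x^2-\eta^2$, valid for $x\ge\eta$, bounds the term by $Z_i(f)^2-n_0\eta^2$. Summing gives (8). ∎

### A.2 Bounding the validation error

The predictors depend on the validation sets. However, $\mathcal V_i$ affects them only through the level of source $i$, which changes at most $G$ times.

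**Lemma 2.** *With probability at least $1-\delta/2$, every validated predictor satisfies $\|\tilde c^t-R(\phi^t)\|_\infty\le\eta$.*

*Proof.* Fix $i$. Condition on all training streams and on all $\mathcal V_k$ with $k\ne i$.

Call a nondecreasing sequence of $T$ levels in $\{0,\dots,G\}$, starting at zero, a *schedule*. A schedule is determined by the number of its entries below each of $1,\dots,G$. Hence there are at most $T^G$ schedules.

For each schedule, simulate Alg. 1 without step 4. Read the level of source $i$ from the schedule, and update the other weights as usual. The pair $(\phi^t,a^t)$ depends only on the training streams and the current levels. The update of $w_k$ uses only this pair and $\mathcal V_k$. So the simulations never use $\mathcal V_i$, and together they produce at most $T^{G+1}$ predictors independent of it.

By Hoeffding's inequality, the probability that any of these predictors has error above $\eta$ on $\mathcal V_i$ is at most
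$$2T^{G+1}e^{-2n_0\eta^2/9}\le\frac\delta{2M}.$$

The levels of source $i$ in the validated rounds of the actual run extend to a schedule. By induction on $t$, the simulation with this schedule reproduces the predictors of the actual run. Clipping does not increase their errors. A union bound over $i$ finishes the proof. ∎

### A.3 Bounding the number of samples: proof of part (i)

Work on the events of Lemmas 1 and 2, and put $c^t=R(\phi^t)$.

**Accuracy.** By (8), every pair $(\phi,R(\phi))$ is feasible in (4). So step 2 never aborts, and
$$H(a^t)\le P^\star+L\eta.\tag{9}$$
If step 4 returns $\hat\phi$, then Lemma 2 and (9) give
$$H(R(\hat\phi))\le H\Big(\sum_s\pi_s\tilde c^s\Big)+L\eta\le P^\star+\epsilon+7L\eta=P^\star+\epsilon+\rho .$$

**The total weight grows slowly.** We have $g_i^t\in[0,1]$, and Lemma 2 gives
$$|c_i^t-a_i^t|_{4\eta}^2\le g_i^t\le|c_i^t-a_i^t|_{2\eta}^2.\tag{10}$$
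Also,
$$|c_i^t-a_i^t|_{2\eta}\le|c_i^t-\hat R_i(\phi^t)|_\eta+|\hat R_i(\phi^t)-a_i^t|_\eta .$$
Thus (4) and (8) imply $\sum_iN_ig_i^t\le4\beta$. Since $N_i\ge\beta w_i^t$, we get $\langle w^t,g^t\rangle\le4$, and therefore
$$\|w^{t+1}\|_1\le\epsilon^{-2}+4t.\tag{11}$$

**Failed rounds give constraints of (1).** Suppose the test fails in round $t$. Put $V=\max_{s\le t}H(a^s)$ and $K_0=\operatorname{conv}\{c^1,\dots,c^t\}$. By Lemma 2,
$$v(K_0)>V+\epsilon+4L\eta .$$
We claim that there is a compact convex $K$ with $K_0\subseteq K\subseteq\mathcal C$ and
$$V+\epsilon+4L\eta\le v(K)\le P^\star+2\epsilon.\tag{12}$$
If $v(K_0)\le P^\star+2\epsilon$, take $K=K_0$. Otherwise consider the sets $(1-\theta)K_0+\theta\mathcal C$ for $\theta\in[0,1]$. They lie between $K_0$ and $\mathcal C$, and their values vary continuously from $v(K_0)$ to $P^\star$. Choose one with value $P^\star+2\epsilon$. The left inequality in (12) then follows from (9) and $5L\eta\le\epsilon$.

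For each $s\le t$, move every coordinate of $a^s$ toward $c^s$ by $4\eta$, stopping if it reaches $c^s$. Call the result $\bar a^s$. By (12), $\bar a^s\in A(K,\epsilon)$, and by construction $|c_i^s-\bar a_i^s|=|c_i^s-a_i^s|_{4\eta}$.

Let $w^\star$ solve (1) for $K$, and put $\gamma=\|w^\star\|_1\le\Gamma_H(\mathcal C,\epsilon)$. By (10),
$$\langle w^\star,g^s\rangle\ge1\qquad\text{for all }s\le t.$$

**There are few failed rounds.** Since $g\le\log_2(1+g)$ on $[0,1]$, the last display and (11) yield
$$t\le\sum_iw_i^\star\sum_{s\le t}\log_2(1+g_i^s)=\sum_iw_i^\star\log_2\frac{w_i^{t+1}}{w^\circ}\le\gamma\log_2\big(M(1+4t\epsilon^2)\big).$$
Put $x=t/\gamma$. By (2), $t\epsilon^2\le xML^2$. Using $1+4x\le5\cdot2^{x/2}$, we obtain
$$2^x\le M(1+4t\epsilon^2)\le M^2L^2(1+4x)\le5M^2L^2\,2^{x/2}\le2^{G/2}\,2^{x/2}.$$
Hence $x\le G$, so $t\le G\,\Gamma_H(\mathcal C,\epsilon)<T$. The same chain gives
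$$w_i^{t+1}/w^\circ\le M(1+4t\epsilon^2)\le2^G.$$
So round $t+1$ takes place and does not abort.

It follows that the algorithm returns after at most $G\,\Gamma_H(\mathcal C,\epsilon)$ failed rounds. Since $N_i\le n_0+1+2\beta w_i^t$, inequality (11) bounds the total number of samples by
$$M(2n_0+1)+2\beta\big(\epsilon^{-2}+4G\,\Gamma_H(\mathcal C,\epsilon)\big).$$
Substituting the parameters proves (i). ∎

### A.4 The lower bound: proof of part (ii)

Let $c^0$ minimize $H$ on $K$. If $A(K,\epsilon)$ is empty, then $\gamma(K,\epsilon)=0$, and one predictor with risk $c^0$ suffices. Otherwise take $\pi$ and $(c^j,a^j)_{j=1}^{M+1}$ from Prop. 1, and write $g_i^j=(c_i^j-a_i^j)^2$.

**The instances.** Let $B=\lfloor e^{d/5}\rfloor$. The input space is a single point. The possible predictions are the pairs $(j,b)$ with $0\le j\le M+1$ and $1\le b\le B$, and $\mathcal F$ contains all of them. A label is a vector $y\in\{-1,2\}^{\mathcal F}$, and the loss of $(j,b)$ is $y_{j,b}$ on every source. Ass. 2 holds because
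$$4.5\ln\big((M+2)B\big)\le0.1d+0.9d=d .$$

In the *base instance*, the entries of $y$ are independent under $\mathcal D_i$, and $y_{j,b}$ has mean $c_i^j$. Its achievable set is $\operatorname{conv}\{c^0,\dots,c^{M+1}\}\subseteq K$, and its value is $v(K)$. Write $\mathbb P_0$ and $\mathbb E_0$ for this instance.

Fix $j\ge1$ and an $(\epsilon-\rho)$-accurate learner. For each $b$, the instance $\mathbb P_b$ changes the mean of the single entry $y_{j,b}$ to $a_i^j$ on each source $i$. Its value is at most $v(K)-\epsilon$. A mixture that gives weight $\theta$ to $(j,b)$ has objective at least $v(K)-L\theta$ there. So success under $\mathbb P_b$ requires the event
$$F_b=\{\text{the output gives weight at least }\rho/L\text{ to }(j,b)\}.$$
At most $L/\rho$ of these events occur together.

**Likelihood ratios.** Let $I$ be the running sum of $g_i^j$ over the sources $i$ of the samples drawn. Truncate the run just before any draw that would take $I$ above $d/5$. Let $E$ be the event that the learner halts without being truncated. Let $\Lambda_b$ be the likelihood ratio of the truncated run under $\mathbb P_b$ relative to $\mathbb P_0$.

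Under $\mathbb P_0$, each entry equals 2 with probability in $[1/3,2/3]$. Given the past and the next source $i$, the next factor of $\Lambda_b$ therefore has mean one and second moment at most
$$1+\frac{g_i^j/9}{2/9}\le e^{g_i^j/2}.$$
The factors for distinct $b$ are conditionally independent. So, along the run, $\Lambda_b$ and $\Lambda_b\Lambda_{b'}$ for $b\ne b'$ are martingales, and $\Lambda_b^2e^{-I/2}$ is a supermartingale. Optional stopping gives
$$\mathbb E_0\Lambda_b=\mathbb E_0\Lambda_b\Lambda_{b'}=1,\qquad\mathbb E_0\Lambda_b^2\le e^{d/10}.$$

Put $\chi^2=e^{d/10}/B\le2e^{-d/10}$. The average $\bar\Lambda=\frac1B\sum_b\Lambda_b$ has variance at most $\chi^2$. By Cauchy–Schwarz,
$$\frac1B\sum_b\mathbb E_0[\Lambda_b\mathbf 1_{E\cap F_b}]\le\Big(e^{d/10}\cdot\frac L{\rho B}\Big)^{1/2}=\chi\sqrt{L/\rho}.$$
The learner fails on $E\setminus F_b$ under $\mathbb P_b$. Hence
$$\frac13\ge\frac1B\sum_b\mathbb P_b(E\setminus F_b)\ge\mathbb E_0[\bar\Lambda\mathbf 1_E]-\chi\sqrt{L/\rho}\ge\mathbb P_0(E)-2\chi\sqrt{L/\rho}.$$
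The condition on $d$ gives $e^{d/10}\ge288L/\rho$, so $2\chi\sqrt{L/\rho}\le1/6$. Therefore $\mathbb P_0(E)\le1/2$.

**Averaging.** Let $\nu_i$ be the expected number of samples drawn from source $i$ in the full run on the base instance. Outside $E$, the full run has $I>d/5$. Thus $\sum_i\nu_ig_i^j\ge d/10$. This holds for every $j\ge1$, with the same $\nu$. Averaging with $\pi$ and using Prop. 1,
$$\frac d{10}\le\sum_i\nu_i\sum_j\pi_jg_i^j\le\frac{\sum_i\nu_i}{\gamma(K,\epsilon)} .\qquad∎$$

## Appendix B. Proofs from the Main Text

### B.1 Proposition 1

Let $D$ be the set of vectors $((c_i-a_i)^2)_i$ with $c\in K$ and $a\in A(K,\epsilon)$. It is compact. Write $w=\|w\|_1\mu$ with $\mu$ a probability vector. Homogeneity and the minimax theorem give
$$\frac1{\gamma(K,\epsilon)}=\max_\mu\min_{g\in\operatorname{conv}D}\langle\mu,g\rangle=\min_{g\in\operatorname{conv}D}\max_ig_i .$$
By Carathéodory's theorem, a minimizer is a convex combination of $M+1$ points of $D$. ∎

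### B.2 Proposition 2

Cauchy–Schwarz gives, for all vectors $\lambda,c,a$,
$$\langle\lambda,c-a\rangle^2\le\|\lambda\|_1\sum_i|\lambda_i|(c_i-a_i)^2.\tag{13}$$
Let $A'$ be a nonempty member of the cover. Every point of the compact convex set $K-A'$ has $\ell_\infty$ norm at least $\epsilon'/L$. By the minimax theorem, some $\lambda$ with $\|\lambda\|_1\le1$ satisfies $\langle\lambda,c-a\rangle\ge\epsilon'/L$ on $K\times A'$. By (13), the weights $w_i=|\lambda_i|L^2/\epsilon'^2$ meet all constraints of (1) with $a\in A'$. Add these weights over the $J$ members of the cover.

If $H$ is quasiconvex, then $A(K,\epsilon)$ is itself convex, so we may take $J=1$ and $\epsilon'=\epsilon$. ∎

### B.3 Proposition 3

First, $\nabla H$ is constant on the minimizers of $H$ over $\mathcal C$, a fact due to [20]. Indeed, if $c'$ is another minimizer, optimality and convexity give
$$0\le\langle\nabla H(c^\star),c'-c^\star\rangle\le H(c')-H(c^\star)=0 .$$
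So the tangent plane at $c^\star$ also supports $H$ at $c'$, and the two gradients agree.

Let $K$ be as in the definition of the local price. Let $c_K$ minimize $H$ on $K$, and put $\lambda=\nabla H(c_K)$. For $c\in K$ and $a\in A(K,\epsilon)$,
$$\langle\lambda,c-a\rangle\ge\langle\lambda,c_K-a\rangle\ge H(c_K)-H(a)\ge\epsilon .$$
By (13), $w_i=|\lambda_i|\|\lambda\|_1/\epsilon^2$ is feasible. Hence $\epsilon^2\gamma(K,\epsilon)\le\|\nabla H(c_K)\|_1^2$.

We have $c_K\in\mathcal C$ and $H(c_K)\le P^\star+2\epsilon$. By compactness, $c_K$ approaches the set of minimizers as $\epsilon\to0$, uniformly in $K$. Continuity of $\nabla H$ gives the upper limit.

For the lower limit, let $\lambda=\nabla H(c^\star)$, which we may assume is nonzero. For a suitable $t=(1+o(1))\epsilon/\|\lambda\|_1$, the point $c^\star-t\operatorname{sign}(\lambda)$ belongs to $A(\mathcal C,\epsilon)$. Its constraint in (1) forces $\gamma(\mathcal C,\epsilon)\ge t^{-2}$. ∎

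### B.4 Proposition 4

In Alg. 1, restrict $\phi$ to $\mathcal F$ in step 2, and restrict $\pi$ to point masses in step 4. Lemmas 1 and 2 still apply, and (9) holds for the new benchmark. In Section A.3, take $K=\{c^1,\dots,c^t\}$ and omit the enlargement. A failed test gives the left inequality of (12), which is all that the worst-case bound needs.

For the lower bound, note that Prop. 1 does not use convexity of $K$. Use the instances of Section A.4. Under $\mathbb P_b$, every prediction other than $(j,b)$ has objective at least $v(K)$. So success again implies $F_b$, and the rest of that proof is unchanged. ∎

### B.5 A common lower bound for Thms. 2 and 3

Given points $u^1,\dots,u^J\in[0,1]^p$ and a probability vector $\pi$, define
$$\operatorname{gap}(\pi)=\Psi\Big(\sum_j\pi_ju^j\Big)-\sum_j\pi_j\Psi(u^j).$$

**Lemma 3.** *Let $H$ be as in (7), with $J\le q$ and $\epsilon\le1/2$. Suppose that the values $\Psi(u^j)$ differ by at most one, that $\operatorname{gap}(\pi)\ge0$ for all $\pi$, and that $\operatorname{gap}(\pi)\ge\epsilon$ whenever $\max_j\pi_j\le1/2$. Then $\Gamma_H(\epsilon)\ge J/(4\epsilon^2)$.*

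*Proof.* Put $V=\max_j\Psi(u^j)$, and define points of $Q$ by
$$c^j=(V-\Psi(u^j),\ u^j,\ 2\epsilon e_j),\qquad a^j=(V-\Psi(u^j),\ u^j,\ 0).$$
Then $H(a^j)=V$, while for every $\pi$,
$$H\Big(\sum_j\pi_jc^j\Big)=V+\operatorname{gap}(\pi)+2\epsilon\max_j\pi_j\ge V+\epsilon .$$
So $a^j\in A(K,\epsilon)$ for $K=\operatorname{conv}\{c^1,\dots,c^J\}$. The pair $(c^j,a^j)$ forces weight at least $1/(4\epsilon^2)$ on the coordinate $z_j$. These $J$ coordinates are distinct. ∎

### B.6 Theorem 2

Part (i) follows from (3) and Prop. 2.

For (ii), $\psi$ rises strictly above one of its chords somewhere. Let $(x,y)$ be a connected component of the set where it does so. Then
$$\theta(t)=\psi\big(x+t(y-x)\big)-(1-t)\psi(x)-t\psi(y)$$
is positive on $(0,1)$ and vanishes at the endpoints. Let $\theta_0\in(0,1]$ be its minimum on $[1/32,31/32]$, and put $\epsilon_0=\theta_0/8$.

By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of $\{0,1\}^p$. A greedy choice therefore gives $J=\min\{q,\lceil e^{p/8}\rceil\}$ words $\sigma^j$ at pairwise distance at least $p/4$. Set $u^j=x\mathbf 1+(y-x)\sigma^j$. With $t=\sum_j\pi_j\sigma^j$,
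$$\operatorname{gap}(\pi)=\frac1p\sum_i\theta(t_i)\ge0 .$$

Suppose $\max_j\pi_j\le1/2$. Two independent words drawn from $\pi$ then differ with probability at least $1/2$. Computing their expected distance gives
$$\frac1p\sum_i2t_i(1-t_i)\ge\frac18 .$$
Each summand is at most $1/2$, and it is at most $1/16$ when $t_i\notin[1/32,31/32]$. So at least a fraction $1/8$ of the $t_i$ lie in that interval. Hence $\operatorname{gap}(\pi)\ge\epsilon_0$, and Lemma 3 applies. ∎

### B.7 Theorem 3

**Lower bound.** If $s_-=0$, use (3). Otherwise, by continuity, some interior point of the cube has $s_-$ negative Hessian eigenvalues. Take a small $s_-$-dimensional disc inside the cube, centered at this point and parallel to the negative eigenspace. On this disc, $\Psi$ varies by at most one and is $\mu$-strongly concave for some $\mu>0$.

By a volume argument, the disc contains at least $c\,\epsilon^{-s_-/2}$ points at pairwise distance at least $\sqrt{8\epsilon/\mu}$. If there are more than $q$, keep only $q$ of them. Strong concavity gives
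$$\operatorname{gap}(\pi)\ge\frac\mu4\sum_{j,k}\pi_j\pi_k\|u^j-u^k\|_2^2\ge2\epsilon\big(1-\max_j\pi_j\big).$$
Lemma 3 yields the lower bound.

**Upper bound.** The Lipschitz constant of $H$ is bounded independently of $q$. So (2) gives $\epsilon^2\Gamma_H(\epsilon)\le Cq$.

For the other bound, fix a point of the cube. Let $\Pi$ be the orthogonal projection onto the span of the Hessian eigenvectors with nonpositive eigenvalues at that point. Its rank is at most $s_+$. For large $\kappa$, the matrix $\nabla^2\Psi+\kappa\Pi$ is positive definite at the point, and hence on a closed ball $U$ around it. Finitely many such balls cover the cube. The balls, projections, and constants $\kappa$ depend only on $\Psi$.

For each ball, take a $\sqrt{\epsilon/\kappa}$-net of $\Pi([0,1]^p)$, of size $O(\epsilon^{-s_+/2})$. Given a convex $K$ and a net point $\zeta$, form the set
$$\Big\{(r_0,u,z)\in Q:\ u\in U,\ \ H(r_0,u,z)+\frac\kappa2\|\Pi u-\zeta\|_2^2\le v(K)-\frac\epsilon2\Big\}.$$
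The function on the left is convex for $u\in U$, so this set is compact and convex. It is contained in $A(K,\epsilon/2)$. Every point of $A(K,\epsilon)$ lies in one such set, because the quadratic term is at most $\epsilon/2$ at the nearest net point. Prop. 2 now gives $\epsilon^2\Gamma_H(\epsilon)\le C\epsilon^{-s_+/2}$.

**The equivalence.** If $\Psi$ is convex, Prop. 2 gives $\sup_q\Gamma_H(\epsilon)=O(\epsilon^{-2})$. If it is not, then $s_-\ge1$, and the lower bound gives $\sup_q\Gamma_H(\epsilon)\ge c\,\epsilon^{-5/2}$. ∎
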